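# Bootstrap confidence limits for the total of a heavy-tailed finite population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey bootstraps are usually justified by showing that they estimate the distribution of a studentized statistic better than the normal law does. This needs moments that skewed populations may lack. In this paper, we ask how many moments the multinomial bootstrap of Wang, Kim and Peng needs in order to *cover* more accurately than the Wald-type method under Poisson sampling. The answer depends on the sampling fraction. Consider non-lattice populations of size $N$ with a bounded $p$-th moment, $p>2$, and let $n$ be the expected sample size. The worst-case one-sided error of the bootstrap is of smaller order if and only if $p>3$ or $n/N^{2/p}\to\infty$. The gain can occur even when the bootstrap distribution is no better than the normal one. Below the threshold $N^{2/p}$, no confidence limit of the usual precision has error of smaller order than $n^{1-p/2}$. Above it by any power of $N$, every polynomial rate is attainable. We also give an explicit tilt of the multinomial probabilities. It reduces the one-sided error to $O(n^{-3/2})$ with five moments, and the equal-tailed error to $O(n^{-2})$ with six.

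## 1 Introduction

The bootstrap (Efron, 1979) improves on the normal approximation to a studentized statistic because it reproduces the first term of the Edgeworth expansion (Hall, 1992). That term involves a third moment. For independent and identically distributed (i.i.d.) data with an infinite third moment, the advantage can be lost (Hall, 1988). Survey variables such as income and turnover often have heavy tails, so it matters how much of the advantage survives in a finite population.

Second-order properties of survey bootstraps were studied by Rao and Wu (1988) and Booth, Butler and Hall (1994) under simple and stratified random sampling. Mirakhmedov, Jammalamadaka and Ekström (2015) gave expansions for two-stage designs. Wang, Kim and Peng (2019), hereafter WKP, treated unequal probabilities by redrawing the population from a multinomial distribution; see also Wang, Peng and Kim (2022). Under Poisson sampling, WKP assume a bounded eighth moment and an expected sample size $n\asymp N^\alpha$ with $\alpha>1/2$. They obtain an error of $o_p(n^{-1/2})$.

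Better coverage is known in other settings. For i.i.d. data, Lee and Young (2003) obtained one-sided error $O(n^{-3/2})$ by resampling from a weighted empirical distribution that satisfies the null hypothesis. Their method builds on the tilting of Efron (1981) and DiCiccio and Romano (1990). For data with known bounds, Orabona (2027) gave a randomized interval with exact coverage for the common mean of independent observations. Rodríguez (2026) gave conservative intervals under simple random sampling. None of these results concerns unequal inclusion probabilities.

In this paper, we determine for which tails and sampling fractions the WKP bootstrap covers more accurately than the Wald-type method, and we show how to improve it. There are three contributions.

1. We bound the one-sided coverage errors of the two methods by the third and the fourth truncated Lyapunov ratio, respectively, and find their leading terms. No moment beyond the second and no relation $n\asymp N^\alpha$ is assumed.
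2. We change only the multinomial probabilities, and obtain the fifth Lyapunov ratio for one-sided limits and the sixth for equal-tailed intervals. Gaining an order by tilting is the idea of Lee and Young. The direction needed under unequal probabilities and the bounds without higher moments appear to be new.
3. We find the exact worst-case orders of the Wald-type and WKP errors under a $p$-th moment bound. We also show that $n\asymp N^{2/p}$ is a threshold for all methods.

Section 2 fixes the notation. Sections 3 to 5 present the three contributions, Section 6 evaluates the leading errors for some familiar populations, and Section 7 concludes. Proofs are in the Supplement.

## 2 Sampling design and estimates

Let $\mathcal F_N=\{y_1,\ldots,y_N\}$ be a fixed population with known size $N$ and total $Y$. Under Poisson sampling, the indicators $I_i\sim\mathrm{Ber}(\pi_i)$ are independent, and the sample is $S=\{i:I_i=1\}$. Write $q_i=1-\pi_i$, and let $n=\sum_i\pi_i$ be the *expected* sample size. The Horvitz–Thompson estimator, its variance, the variance estimator and the studentized statistic are
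$$
\hat Y=\sum_{i\in S}\frac{y_i}{\pi_i},\qquad V=\sum_{i=1}^N\frac{q_iy_i^2}{\pi_i},\qquad \hat V=\sum_{i\in S}\frac{q_iy_i^2}{\pi_i^2},\qquad T=\frac{\hat Y-Y}{\hat V^{1/2}}.
$$
Any statistic may be defined arbitrarily when a variance estimate is zero.

Fix $z\in\mathbb R$ and put $\gamma=\Phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution and density functions. A critical value $\hat c$ gives the lower limit $\hat Y-\hat c\hat V^{1/2}$. Its coverage error is $\mathbb P(T\le\hat c)-\gamma$, where $\mathbb P$ refers to the design. The Wald-type method takes $\hat c=z$. Upper limits correspond to the complementary event.

Let $a_i=y_i/(\pi_iV^{1/2})$ and $b_i=1/(N\pi_i)$. The truncated Lyapunov ratios are
$$
L_k=\sum_{i=1}^N\pi_ia_i^2\min(|a_i|,1)^{k-2},\qquad k\ge2 .
$$
They are nonincreasing in $k$, and $L_{k+1}\le L_k\max_i|a_i|$. With $\bar a_i=a_i1\{|a_i|\le1\}$, define
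$$
\omega_i=\frac{1-2\pi_i+(2-\pi_i)z^2}{6},\qquad A=\sum_{i=1}^N\pi_iq_i\omega_i\bar a_i^3,
$$
$$
\psi_i=q_i\omega_i\bar a_i^3-\tfrac32Aq_i\bar a_i^2+\tfrac12Ab_i,\qquad D=\sum_{i=1}^N\pi_iq_i\bar a_i\psi_i .
$$
Apart from the truncation, $A$ is the Edgeworth coefficient found by WKP. The quantity $\psi_i$ is the influence of unit $i$ on the bootstrap estimate of $A$. Note that $\omega_i\ge q_i/2$ when $|z|\ge1$.

## 3 Bootstrap method for Poisson sampling

The WKP method uses probabilities $\rho_i\propto\pi_i^{-1}$, $i\in S$, in the following steps.

**Step 1.** Draw $(N_i^*:i\in S)$ from the multinomial distribution with $N$ trials and probabilities $\rho_i$. Put $Y^*=\sum_SN_i^*y_i$.

**Step 2.** Draw $m_i^*\sim\mathrm{Bin}(N_i^*,\pi_i)$ independently. Compute $\hat Y^*=\sum_Sm_i^*y_i/\pi_i$, $\hat V^*=\sum_Sm_i^*q_iy_i^2/\pi_i^2$ and $T^*=(\hat Y^*-Y^*)/(\hat V^*)^{1/2}$.

**Step 3.** Repeat both steps, and use the $\gamma$-quantile of $T^*$ as the critical value.

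We ignore Monte Carlo error. Thus $F^*$ is the distribution function of $T^*$ given the sample, and $\hat c_z=\inf\{x:F^*(x)\ge\gamma\}$.

Fix an even integer $r\ge4$; only Theorem 5.2(b) needs $r>4$. Put $\beta_i=nb_i$ and $u_i=\beta_iy_i$. We use the following conditions, where $C_1,C_2,c_0$ are positive constants.

**(C1)** $C_1^{-1}\le N\pi_i/n\le C_1$ and $q_i\ge C_1^{-1}$ for all $i$.

**(C2)** $N^{-1}\sum_iy_i^2\le C_2$.

**(C3)** For all $t\in[1,n^{r/2}]$ and all polynomials $P$ of degree at most $2r+1$ with coefficients in $[-1,1]$,
$$
\frac1N\sum_{i=1}^N\Big[1-\cos\big\{tu_i+tn^{-1/4}P(u_i,\pi_i,\beta_i)\big\}\Big]\ge c_0 .
$$

Condition (C1) makes the inclusion probabilities comparable and keeps them away from one. Condition (C2) is the only moment assumption. Condition (C3) is a Cramér condition that is stable under small polynomial perturbations. Its frequency range is finite because the characteristic function of a finite population is almost periodic. The next lemma shows that it is typical of continuous variables.

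**Lemma 3.1.** *Assume (C1). Suppose that the $y_i$ are generated independently, with uniformly bounded densities and second moments. Then there are $c_0,c>0$ such that, for large $n$, (C3) holds with probability at least $1-e^{-cN}$.*

The following bounds hold for each fixed population. Constants in $O(\cdot)$ depend only on $z$, $r$ and the constants in the conditions.

**Theorem 3.1.** *Assume (C1)–(C3). Then $A=O(L_3)$, $D=O(L_4)$, and*
$$
\mathbb P(T\le z)=\gamma+\phi(z)A+O(L_4), \tag{1}
$$
$$
\mathbb P(T\le\hat c_z)=\gamma-z\phi(z)D+O(L_5). \tag{2}
$$

**Corollary 3.1.** *Assume (C1)–(C3) and $|z|\ge1$. Along any sequence of nonnegative populations with $\max_iy_i=o(n^{1/2})$,*
$$
\frac{|\mathbb P(T\le\hat c_z)-\gamma|}{|\mathbb P(T\le z)-\gamma|}=O\big(n^{-1/2}\max_iy_i\big)\to0 .
$$

When $n\asymp N$, the condition on $\max_iy_i$ is just Lindeberg's condition for $\hat Y$.

The improvement does not require a better estimate of the distribution of $T$. To see this, let $2<p<3$ and $N^{2/p}\ll n\ll N$. Take a population satisfying (C3) with one value $N^{1/p}$ and all other values in $[0,1]$. Then $A\asymp n^{-1/2}N^{3/p-1}$. With probability tending to one, the large unit is missed, and (A.4) below gives $F^*(z)=\Phi(z)+O_p(n^{-1/2})$. Hence
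$$
\frac{F^*(z)-\mathbb P(T\le z)}{\Phi(z)-\mathbb P(T\le z)}\to1\quad\text{in probability},
$$
and yet Corollary 3.1 applies. The reason is that the estimate of $A$, although inconsistent, is nearly design-unbiased. The rare samples that contain the large unit supply the correction that the other samples omit.

## 4 Tilted bootstrap method for Poisson sampling

The term $D$ arises because only samples with $T$ near $z$ affect the coverage. Heuristically, such a sample contains unit $i$ with probability about $\pi_i(1+zq_ia_i)$. This suggests weighting by inverse *conditional* inclusion probabilities, as Tillé (1998) did for point estimation. We therefore replace Step 1 by the following.

**Step 1′.** Carry out Step 1 with
$$
\rho_i\ \propto\ \frac1{\pi_i}\exp\Big\{-z\,\frac{(1-\pi_i)y_i}{\pi_i\hat V^{1/2}}\Big\},\qquad i\in S. \tag{3}
$$

Let $\tilde c_z$ be the resulting critical value. Each limit needs one run of the algorithm, with no nested resampling and no equation to solve.

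For comparison, let $\zeta(\pi)=\zeta_0+\zeta_1\pi$ be any fixed affine function. Let $\hat c_{z,\zeta}$ be the critical value obtained when $z(1-\pi_i)$ in (3) is replaced by $\zeta(\pi_i)$. The WKP method has $\zeta=0$. Constants may now also depend on $\zeta$.

**Theorem 4.1.** *Assume (C1)–(C3). Then*
$$
\mathbb P(T\le\hat c_{z,\zeta})=\gamma+\phi(z)\sum_{i=1}^N\pi_i\{\zeta(\pi_i)-zq_i\}\bar a_i\psi_i+O(L_5). \tag{4}
$$
*In particular, $\mathbb P(T\le\tilde c_z)=\gamma+O(L_5)$. For $z>0$, the equal-tailed intervals satisfy*
$$
\mathbb P(\hat c_{-z}<T\le\hat c_z)=2\gamma-1-2z\phi(z)D+O(L_6), \tag{5}
$$
$$
\mathbb P(\tilde c_{-z}<T\le\tilde c_z)=2\gamma-1+O(L_6). \tag{6}
$$

A bounded $k$-th absolute moment gives $L_k=O(n^{1-k/2})$. The tilted method thus has one-sided error $O(n^{-3/2})$ with five moments, and two-sided error $O(n^{-2})$ with six.

The factor $1-\pi_i$ in (3) is needed. Suppose that $|z|\ge1$ and that the $\pi_i$ take two fixed values, each on a fixed positive proportion of the units. Any other $\zeta$ differs from $z(1-\pi)$ at one of the two values. Give a proportion $B^{-3}$ of those units the value $B$, and keep the other values in $[0,1]$. The sum in (4) then has absolute value at least $(cB-C)/n$. For large fixed $B$, the error is therefore of exact order $n^{-1}$. So a fixed tilt along $y_i$ alone, or along $y_i/\pi_i$ alone, does not gain an order.

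## 5 Bootstrap methods for heavy-tailed populations

Fix $p>2$ and a design satisfying (C1). Let $\mathcal C_p$ be the class of populations satisfying (C3) and $N^{-1}\sum_i|y_i|^p\le C_2$. We take $C_2$ sufficiently large and $c_0$ sufficiently small, depending on $p$, $r$ and $C_1$. Put
$$
H=\min(n^{1/2},N^{1/p}),\qquad \varepsilon_k=n^{1-k/2}H^{\max(k-p,0)} .
$$

**Theorem 5.1.** *Let $|z|\ge1$. As $n\to\infty$,*
$$
\sup_{\mathcal C_p}|\mathbb P(T\le z)-\gamma|\asymp\varepsilon_3,\qquad
\sup_{\mathcal C_p}|\mathbb P(T\le\hat c_z)-\gamma|\asymp\varepsilon_4,\qquad
\sup_{\mathcal C_p}|\mathbb P(T\le\tilde c_z)-\gamma|=O(\varepsilon_5).
$$
*Hence the WKP bootstrap has a worst-case error of smaller order than the Wald-type method if and only if $p>3$ or $n/N^{2/p}\to\infty$.*

The next theorem shows that this threshold is not peculiar to the bootstrap. Part (a) is a quantitative form of the argument of Bahadur and Savage (1956).

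**Theorem 5.2.**

*(a) For each $K>0$ there is $c>0$ with the following property. Let $n$ be large and $n\le cN^{2/p}$. Let $\hat Y_L$ be any statistic, possibly randomized, such that $\mathbb P(|\hat Y_L-Y|\le KNn^{-1/2})\ge1/2$ throughout $\mathcal C_p$. Then*
$$
\sup_{\mathcal C_p}|\mathbb P(\hat Y_L\le Y)-\gamma|\ge cn^{1-p/2}.
$$

*(b) For each even $r\ge4$ there is a nonrandomized critical value, given by a formula depending only on $z$ and $r$, whose coverage error is $O(L_{r+2})$ under (C1)–(C3). If $n\ge N^{2/p+\epsilon}$ with $\epsilon>0$, this error is $O(n^{-r\epsilon/2})$ uniformly over $\mathcal C_p$.*

Below the threshold, therefore, the Wald-type method is rate-optimal for $p\le3$, the WKP bootstrap for $p\le4$, and the tilted bootstrap for $p\le5$. Once $n$ exceeds the threshold by a power of $N$, the number of moments places no polynomial limit on the accuracy.

## 6 Numerical comparison

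Let $\pi_i=n/N\to0$ and $n\to\infty$. Generate the population from a bounded density with raw moments $\mu_k$, where $\mu_6<\infty$. Multiplied by $n$, the two-sided coverage errors of the Wald-type and WKP methods converge in probability to
$$
2z\phi(z)\Big\{\frac{z^2-3}{12}\,\frac{\mu_4}{\mu_2^2}-\frac{z^4+2z^2-3}{18}\,\frac{\mu_3^2}{\mu_2^3}\Big\} \tag{7}
$$
and
$$
-2z\phi(z)\,\frac{2z^2+1}{6}\Big\{\frac{\mu_4}{\mu_2^2}-\frac{3\mu_3^2}{2\mu_2^3}+\frac{\mu_1\mu_3}{2\mu_2^2}\Big\}, \tag{8}
$$
respectively. For the tilted method the limit is zero. Table 1 evaluates these limits; it is not a simulation.

**Table 1.** Limit of $n\times$(coverage $-\ 0.9$) for the equal-tailed 90% interval.

| Population | Wald-type | WKP bootstrap | Tilted bootstrap |
|---|---|---|---|
| Exponential | −0.88 | 0 | 0 |
| Uniform on $(0,1)$ | −0.32 | 0.06 | 0 |
| Standard lognormal | −4.14 | −9.36 | 0 |
| Standard normal | −0.02 | −1.09 | 0 |

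Expression (8) vanishes for every gamma distribution. WKP simulated an exponential population, though with unequal probabilities, so this cancellation may partly explain their accurate coverage at $n=10$. In the last two rows, the leading error of the WKP interval is larger than that of the Wald-type interval.

## 7 Conclusion

Under Poisson sampling, the coverage of the multinomial bootstrap is governed by the fourth Lyapunov ratio. With three or fewer moments, it improves on the Wald-type method in the worst case exactly when $n$ is of larger order than $N^{2/p}$. A tilt of the multinomial probabilities gains one more order for one-sided limits and two for equal-tailed intervals.

We have not treated other designs, lattice populations or finitely many bootstrap replicates. The constants are not explicit. The bound $\varepsilon_5$ is shown to be sharp only below the threshold with $p\le5$.

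## 8 Supplement: proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\iota$ is the imaginary unit.

### 8.1 An expansion with a Lyapunov remainder

Let $(X_i,W_i)\in\mathbb R\times\mathbb R^J$ be independent, with sum $(X,W)$. Let $\varphi(t,s)$ be the characteristic function of the sum. Give the $j$-th coordinate $W^{(j)}$ an integer *degree* $d_j\ge2$. Assume the following.

**(E1)** $EX_i=0$ and $\mathrm{var}(X)=1$. There are random variables $R_i\in[0,C]$ with $|X_i|\le CR_i$ and $|W_i^{(j)}|\le CR_i^{d_j}$. With $\lambda_k=\sum_iER_i^k$, we have $\lambda_2\le C$.

**(E2)** With $\lambda=\lambda_{r+2}$, we have $|\varphi(t,s)|\le\exp(-c|t|^{2/r})$ whenever $1\le|t|\le1/\lambda$ and $\|s\|\le|t|^{1+1/(3r)}$.

Let $\kappa_\nu$ be the joint cumulant in which $X$ occurs $\nu_0$ times and $W^{(j)}$ occurs $\nu_j$ times. Its *weight* is $\nu_0+\sum_jd_j\nu_j-2$, and weights add under multiplication. By Hölder's inequality, a product of cumulants of total weight $k\ge1$ is $O(\lambda_{k+2})$, and $\lambda_{k+2}=O(\lambda^{\min(k/r,1)})$.

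Let $w^0$ agree with $EW$ in the coordinates of degree two and be zero elsewhere. With derivatives taken in $(\xi,w)\in\mathbb R\times\mathbb R^J$, put
$$
\mathcal D_k=\sum_{\nu\text{ of weight }k}\frac{\kappa_\nu}{\nu!}\,\partial^\nu .
$$
Let $\mathcal E_k$ be the part of weight $k$ in the formal series $\exp(\mathcal D_1+\mathcal D_2+\cdots)$.

**Lemma 8.1.** *Assume (E1) and (E2). For each fixed $c>0$, $\mathbb P(\|W-w^0\|>c)=O(\lambda)$. If $h$ is measurable and is smooth on a ball around $w^0$, then, uniformly in $x$,*
$$
\mathbb P\{X\le h(W)+x\}=\sum_{k=0}^{r-1}\mathcal E_k\Phi\{h(w)+x-\xi\}\Big|_{(\xi,w)=(0,w^0)}+O(\lambda). \tag{A.1}
$$
*The constant depends on $h$ only through the radius of the ball and bounds on $h$ and its derivatives there.*

**Proof.** We may assume that $\lambda$ is small. Rosenthal's inequality gives
$$
E\|W-EW\|^r\le C(\lambda_{2r}+\lambda_4^{r/2})=O(\lambda).
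$$
Also $\|EW-w^0\|=O(\lambda_3)$. This proves the first claim, and it lets us take $h$ to be smooth with compact support.

Put $\varrho=|t|+\|s\|$ and $\epsilon=1/\{r(r+2)\}$, and suppose that $\varrho\le\lambda^{-\epsilon}$. For $0\le\theta\le1$, let
$$
\chi_i(\theta)=E\exp\Big\{\iota\Big(\theta tX_i+\sum_j\theta^{d_j}s_jW_i^{(j)}\Big)\Big\}.
$$
Since $ER_i^2\le\lambda^{2/(r+2)}$, we have $|\chi_i-1|\le C(1+\varrho)^2ER_i^2\le1/2$. The $k$-th derivative of $\chi_i$ is bounded by $C\varrho(1+\varrho)^{k-1}ER_i^k$. By Hölder's inequality, so is that of $\log\chi_i$. Taylor's formula in $\theta$, summed over $i$, gives
$$
\log\varphi(t,s)=-\frac{t^2}2+\iota s^\top w^0+\sum_{k=1}^{r-1}\mathcal D_k(\iota t,\iota s)+O\{\lambda\varrho(1+\varrho)^{r+1}\}.
$$
Here $\mathcal D_k(\iota t,\iota s)$ is the symbol of $\mathcal D_k$. The terms after the first two are bounded, by the choice of $\epsilon$. Define
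$$
\varphi^\circ(t,s)=e^{-t^2/2+\iota s^\top w^0}\sum_{k<r}\mathcal E_k(\iota t,\iota s).
$$
Exponentiating gives
$$
|\varphi-\varphi^\circ|\le C\lambda\varrho(1+\varrho)^Ce^{-t^2/2}\qquad(\varrho\le\lambda^{-\epsilon}). \tag{A.2}
$$
For all $(t,s)$, we also have $|\varphi^\circ|\le C(1+\varrho)^Ce^{-t^2/2}$.

Fourier inversion and integration by parts give, for every $m$,
$$
e^{-\iota th(w)}=1+\int e^{\iota s^\top w}K_t(s)\,ds,\qquad |K_t(s)|\le C_m|t|\Big(\frac{1+|t|}{1+\|s\|}\Big)^m. \tag{A.3}
$$
The characteristic function of $X-h(W)$ is therefore $\varphi(t,0)+\int\varphi(t,s)K_t(s)\,ds$. The Fourier–Stieltjes transform of the sum in (A.1) is the same expression with $\varphi^\circ$ in place of $\varphi$. Let $\Delta(t)$ be their difference.

The sum in (A.1) has bounded variation and a bounded derivative in $x$. By Esseen's smoothing inequality (Petrov, 1995, Chapter 5), the error in (A.1) is at most
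$$
C\int_{|t|\le1/\lambda}|\Delta(t)/t|\,dt+C\lambda .
$$

For $|t|\le\lambda^{-\epsilon/2}$, use (A.2) and (A.3) on $\|s\|\le\lambda^{-\epsilon}/2$, and use (A.3) with $m$ large on the complement. This gives
$$
|\Delta(t)/t|\le C\lambda(1+|t|)^Ce^{-t^2/2}+C\lambda^2 .
$$

For $\lambda^{-\epsilon/2}<|t|\le1/\lambda$, split the integral at $\|s\|=|t|^{1+1/(3r)}$. Inside, $\varphi$ and $\varphi^\circ$ decay faster than any power of $|t|$. The outside contributes $O(|t|^{C-m/(3r)})$ by (A.3), with $C$ independent of $m$. Both ranges of $t$ thus contribute $O(\lambda)$. ∎

### 8.2 Proof of Lemma 3.1

Choose $M$ so that $|u_i|>M$ has probability at most $1/4$ for every $i$. For large $n$, the map $u\mapsto u+n^{-1/4}P(u,\pi_i,\beta_i)$ has derivative in $[1/2,2]$ on $[-M,M]$. The points of $[-M,M]$ at which the phase in (C3) is within $\eta$ of $2\pi\mathbb Z$ then form at most $Mt+2$ intervals, each of length at most $4\eta/t$. For small fixed $\eta$, they have probability at most $1/4$.

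The $i$-th term in (C3), multiplied by $1\{|u_i|\le M\}$, therefore has mean at least $(1-\cos\eta)/2$. It is Lipschitz in $(t,P)$ with constant at most $n^C$. Apply Hoeffding's inequality on a net of polynomially many points, and use $N\ge n$. ∎

### 8.3 Proof of Theorems 3.1 and 4.1 and Corollary 3.1

**Truncation.** Condition (C3) with $t=1$ and $P=0$ gives $\sum_iu_i^2\ge2c_0N$. Hence $V\asymp N^2/n$, and $a_i=\chi n^{-1/2}u_i$ for a constant $\chi\asymp1$. Hölder's inequality gives
$$
cn^{1-k/2}\le L_k\le C,\qquad L_3^2\le CL_4 .
$$
Also $\sum_i\pi_ib_i|a_i|=O(n^{-1/2})$. Thus $A=O(L_3)$ and $D=O(L_4)$. The remaining claims are trivial unless $L_{r+2}$ is small, so we assume this. In particular, $n$ is large.

Replace $y_i$ by zero whenever $|a_i|>1$. The data change with probability at most $L_{r+2}$. The total changes by at most $V^{1/2}L_{r+2}$, and $V$ by a factor $1+O(L_{r+2})$. At most $CN/n$ units are affected, so (C3) holds with $c_0/2$. The change in the total is absorbed by $x$ in (A.1), at a cost $O(L_{r+2})$.

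We therefore work with the new population and its standardized values, still written $a_i$. They satisfy $|a_i|\le2$ and equal the original $\bar a_i$ up to a common factor $1+O(L_{r+2})$.

**The sampling array.** Put $X_i=(I_i-\pi_i)a_i$. Let $W_i$ consist of $I_i$ times the following quantities.

| Quantity | Range | Degree |
|---|---|---|
| $q_ia_i^2$ and $b_i$ | | $2$ |
| $\pi_i^ka_i^d$ | $3\le d\le r+1,\ 0\le k<d$ | $d$ |
| $b_i\pi_i^ka_i^l$ | $1\le l\le r-1,\ 0\le k\le l$ | $l+2$ |
| $(a_i^2+n^{-1})^{(r+2)/2}$ | | $r+2$ |

Add one nonrandom coordinate $N^{-2}$ of degree four, whose sum is $1/N$. Write $v$ for the first coordinate, so that $v=\hat V/V$ and $T=X/v^{1/2}$. Write $\hat\lambda$ for the sample sum of the last quantity in the table. Here $w^0=(1,1,0,\ldots,0)$.

Condition (E1) holds with
$$
R_i=I_i(a_i^2+n^{-1})^{1/2}+\pi_i|a_i|+N^{-1/2},
$$
and $cn^{1-k/2}\le\lambda_k\le CL_k$.

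To check (E2), let $\theta_i$ be the coefficient of $I_i$ in $tX_i+s^\top W_i$. Then
$$
|\varphi(t,s)|\le\exp\Big\{-\sum_i\pi_iq_i(1-\cos\theta_i)\Big\}.
$$
Each tabulated quantity is $n^{-1}$ times a polynomial in $(u_i,\pi_i,\beta_i)$ with bounded coefficients and degree at most $2r+1$. In the range of (E2), $|t|\le Cn^{r/2}$ and $\|s\|\le Cn^{1/6}|t|$. Up to sign, $\theta_i$ is thus a phase of the form in (C3), with frequency $t'=\chi n^{-1/2}|t|\le n^{r/2}$.

If $t'<1$, use $1-\cos\theta\ge m^{-2}(1-\cos m\theta)$ with $m=\lceil1/t'\rceil$. In all cases, $|\varphi|\le\exp\{-c\min(n,t^2)\}$, which implies (E2).

By Chernoff's bound on a net of polynomially many points, the sum in (C3) restricted to $S$ is at least $cn$ for all $(t,P)$ simultaneously, except with probability $O(e^{-cn})$. Call the sample *good* if this holds and $\|W-w^0\|$ is below a small constant. By Lemma 8.1, the sample is good with probability $1-O(L_{r+2})$.

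**The bootstrap array.** Fix a good sample. Steps 1 and 2 amount to $N$ independent trials. Each trial selects $i\in S$ with probability $\rho_i$, draws $I^*\sim\mathrm{Ber}(\pi_i)$, and returns
$$
(X_1^*,v_1^*)=\big((I^*-\pi_i)a_i,\ I^*q_ia_i^2\big).
$$
If $(X^*,v^*)$ is the sum over the trials, then $T^*=X^*/(v^*)^{1/2}$. With $f_i=\exp\{-\zeta(\pi_i)a_i/v^{1/2}\}$,
$$
M^*_{jk}:=NE^*\{(X_1^*)^j(v_1^*)^k\}=\frac{\sum_Sf_i\,c_{jk}(\pi_i)\,a_i^{j+2k}}{\sum_Sf_ib_i}.
$$
Here $c_{jk}(\pi)=\pi^{-1}E[(I-\pi)^j\{I(1-\pi)\}^k]$, with $I\sim\mathrm{Ber}(\pi)$. This is a polynomial of degree less than $j+2k$. In particular, $M_{10}^*=0$ and $M_{20}^*=M_{01}^*\asymp1$.

Divide $X^*$ by $(M_{20}^*)^{1/2}$ and $v^*$ by $M_{20}^*$. Since $N\rho_i\pi_i\asymp1$, condition (E1) holds with $R^*=I^*(a_i^2+n^{-1})^{1/2}+\pi_i|a_i|$. The corresponding $\lambda$ is of order $\hat\lambda$, and $\hat\lambda\ge cn^{-r/2}$.

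The characteristic function of one trial has modulus at most $1-\sum_S\rho_i\pi_iq_i(1-\cos\theta_i)$, with phases of the same form as before. Since the sample is good, (E2) holds too. We apply Lemma 8.1 with $h(v)=xv^{1/2}$.

The cumulants in this expansion are polynomials in $1/N$ and the normalized $M^*_{jk}$. They are homogeneous when $1/N$ has weight two and $M_{jk}^*$ has weight $j+2k-2$. Expand $f_i$ in each sum, keeping the terms of degree at most $r+1$. This changes the sum by $O(\hat\lambda)$ and expresses it through $W$. Hence, for $|x|\le|z|+1$,
$$
F^*(x)=G_\zeta(x,W)+O(\hat\lambda). \tag{A.4}
$$
The function $G_\zeta$ is smooth near $w^0$ and does not depend on the population. It equals $\Phi(x)$ when all coordinates of degree at least three vanish.

By the implicit function theorem, $G_\zeta\{Q(w),w\}=\gamma$ defines a smooth function $Q=Q_{z,\zeta}$ near $w^0$. By (A.4), $|\hat c_{z,\zeta}-Q(W)|\le C\hat\lambda$ on good samples.

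**Expansion of the coverage.** Apply Lemma 8.1 to the sampling array with $h=v^{1/2}(Q\pm C\hat\lambda)$. The coordinate $\hat\lambda$ occurs in no cumulant of weight less than $r$, so both signs give the same expansion. Therefore
$$
\mathbb P(T\le\hat c_{z,\zeta})=\gamma+\sum_{k=1}^{r-1}e_k+O(L_{r+2}),\qquad e_k=\mathcal E_k\Phi\{v^{1/2}Q(w)-\xi\}\Big|_{(0,w^0)}, \tag{A.5}
$$
and $e_k=O(L_{k+2})$.

Taking $Q$ to be a constant $x$ gives in the same way an expansion $F(x)$ of $\mathbb P(T\le x)$. Let $\kappa_{jk}$ denote the cumulants of $(X,v)$. The term of weight one in $F(x)$ is
$$
\Big\{\frac{\kappa_{30}}6(1-x^2)+\frac{\kappa_{11}}2x^2\Big\}\phi(x),\qquad \kappa_{30}=\sum_i\pi_iq_i(1-2\pi_i)a_i^3,\quad \kappa_{11}=\sum_i\pi_iq_i^2a_i^3 .
$$
At $x=z$ this equals $A\phi(z)$, which proves (1).

**The terms $e_1$ and $e_2$.** We calculate with formal series graded by weight. A coordinate of degree $d$ has weight $d-2$, and $\equiv$ denotes equality of the terms of weight at most two.

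The first-order cumulants in $\exp(\mathcal D_1+\mathcal D_2+\cdots)$ form Taylor's formula, which moves the base point from $w^0$ to $\bar w=EW$. We may thus evaluate at $\bar w$ and keep only cumulants of order at least two. For these we have the following rule:
$$
\kappa_\nu\partial^\nu\ \text{ raises the weight by }\ \nu_0+2\textstyle\sum_{j\ge1}\nu_j-2\ \ge1 . \tag{A.6}
$$

The terms of (A.5) in which no derivative falls on $Q$ add up to $F\{Q(\bar w)\}$. The series $Q-z$ starts at weight one. By (A.6), the only other terms of weight at most two come from the operators $\mathrm{cov}(X,W^{(j)})\partial_\xi\partial_j$. Hence
$$
\gamma+e_1+e_2\equiv F\{Q(\bar w)\}+z\phi(z)\sum_j\mathrm{cov}(X,W^{(j)})\,\partial_jQ(\bar w). \tag{A.7}
$$

We next show that $G_0(x,\bar w)\equiv F(x)$. At $w=\bar w$ and $\zeta=0$, the moments $M^*_{jk}$ become $M_{jk}=\sum_iE\{X_i^j(I_iq_ia_i^2)^k\}$. The cumulants of weight one therefore agree. In both expansions, those of weight two have the form
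$$
\kappa_{40}=M_{40}-3U,\qquad\kappa_{21}=M_{21}-U,\qquad\kappa_{02}=M_{02}-U .
$$
Here $U=\sum_i(EX_i^2)^2$ in $F$, and $U=1/N$ in $G_0$. At $(\xi,v)=(0,1)$, the derivatives $\partial_\xi^4$, $\partial_\xi^2\partial_v$ and $\partial_v^2$ of $\Phi(xv^{1/2}-\xi)$ are
$$
-(x^3-3x)\phi(x),\qquad\tfrac12(x^3-x)\phi(x),\qquad-\tfrac14(x^3+x)\phi(x). \tag{A.8}
$$
Their combination with coefficients $1/8$, $1/2$, $1/2$ is zero. So $U$ does not contribute, and the claim follows.

The first correction term in the bootstrap expansion at $z$ is $\phi(z)$ times
$$
\Big(\sum_Sf_iq_i\omega_ia_i^3\Big)\Big(\sum_Sf_iq_ia_i^2\Big)^{-3/2}\Big(\sum_Sf_ib_i\Big)^{1/2}.
$$
When $f_i=1$, the three sums have means $A$, $1$ and $1$. The linearization at that point gives unit $i$ the coefficient $\psi_i$. Since $f_i=1-\zeta(\pi_i)a_i/v^{1/2}+\cdots$, and tilting changes the later correction terms only at weight three or more,
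$$
\gamma=G_\zeta\{Q(\bar w),\bar w\}\equiv F\{Q(\bar w)\}-\phi(z)\sum_i\pi_i\zeta(\pi_i)a_i\psi_i .
$$
The part of $Q$ of weight one is minus the product above with $f_i=1$. Since $\mathrm{cov}(X,I_i)=\pi_iq_ia_i$,
$$
\sum_j\mathrm{cov}(X,W^{(j)})\,\partial_jQ(\bar w)\equiv-\sum_i\pi_iq_ia_i\psi_i .
$$
Substituting into (A.7) gives
$$
e_1=0,\qquad e_2=\phi(z)\sum_i\pi_i\{\zeta(\pi_i)-zq_i\}a_i\psi_i .
$$
This proves (4) and (2).

**Equal-tailed intervals.** Let $\sigma$ change the signs of the coordinates of odd degree. Replacing $(\zeta,w)$ by $(-\zeta,\sigma w)$ multiplies $M^*_{jk}$ by $(-1)^j$. Hence
$$
G_{-\zeta}(-x,\sigma w)=1-G_\zeta(x,w),\qquad Q_{-z,-\zeta}(w)=-Q_{z,\zeta}(\sigma w).
$$
The substitution $(\xi,w)\mapsto(-\xi,\sigma w)$ multiplies $\mathcal E_k$ by $(-1)^k$. Therefore
$$
e_k(-z,-\zeta)=(-1)^{k+1}e_k(z,\zeta).
$$
On good samples, the two critical values are in the correct order. Subtracting the two expansions (A.5) gives coverage $2\gamma-1+2e_2+O(L_6)$. This proves (5) and (6).

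**Corollary 3.1.** Here $\max_ia_i\to0$, and $\omega_i\ge q_i/2$ gives $A\asymp L_3$. Since $L_4\le L_3\max_ia_i$, the claim follows from (1) and (2). ∎

### 8.4 Proof of Theorem 5.1

For $p\ge k$, we have $L_k=O(n^{1-k/2})$. For $p<k$, use $\max_i|y_i|\le CN^{1/p}$ to obtain
$$
L_k\le\frac{Cn^{1-k/2}}N\sum_iy_i^2\min(|y_i|,n^{1/2})^{k-2}\le\frac{Cn^{1-k/2}H^{k-p}}{N}\sum_i|y_i|^p .
$$
Thus $L_k=O(\varepsilon_k)$, and the upper bounds follow.

For the lower bounds, Lemma 3.1 supplies a population in $[0,1]$ satisfying (C3) with constant $2c_0$. Change $\lceil NH^{-p}\rceil$ of its values to $\eta H$, where $\eta\in(0,1)$ is fixed. Their number is at most $2NH^{-p}=o(N)$, so the new population belongs to $\mathcal C_p$. For small $\eta$ and large $n$,
$$
\max_ia_i\le C\eta,\qquad L_k\asymp n^{1-k/2}(1+\eta^kH^{k-p}),
$$
with constants independent of $\eta$.

We have $A\ge cL_3$ and $L_4\le C\eta L_3$. For small $\eta$, (1) then gives an error of order $\varepsilon_3$.

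If $p<4$, then $L_3^2=o(L_4)$, because $4-p>\max(0,6-2p)$. Hence
$$
D=\sum_i\pi_iq_i^2\omega_ia_i^4+O(L_3^2)\ge cL_4 .
$$
Since $L_5\le C\eta L_4$, (2) gives an error of order $\varepsilon_4$.

If $p\ge4$, generate the values independently and uniformly on $[-1,1]$ instead. With probability tending to one, the population is in $\mathcal C_p$. Also $n^{1/2}A\to0$ in probability. There are thus populations in $\mathcal C_p$ with $D\asymp n^{-1}$ and $L_5=O(n^{-3/2})$.

Finally, $\varepsilon_4/\varepsilon_3=Hn^{-1/2}$ for $p\le3$, and $\varepsilon_4/\varepsilon_3\to0$ for $p>3$. ∎

### 8.5 Proof of Theorem 5.2

**(a)** Let $e$ be the supremum in question. Put $s_0=Nn^{-1/2}$, and let $M\ge1$ be a large constant. If the constant $c$ in the theorem is small enough, then $m=\lfloor N(Mn^{1/2})^{-p}\rfloor\ge1$. Put $\eta=mn/N$, so that $\eta\asymp M^{-p}n^{1-p/2}$.

Fix a set $\mathcal J$ of $m$ units. Outside $\mathcal J$, generate $y_i=\vartheta+Z_i$, where $\vartheta\sim N(0,1/n)$ and the $Z_i\sim N(0,1)$ are independent. On $\mathcal J$, put $y_i=0$ in a first population and $y_i=Mn^{1/2}$ in a second. By Lemma 3.1 and Rosenthal's inequality, both belong to $\mathcal C_p$ except with probability $O(n^{-p})$.

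Their totals are $Y$ and $Y+M\eta s_0$. Their data coincide unless $S$ meets $\mathcal J$, which has probability at most $C_1\eta$. Let $\Pr$ denote joint probability over the first population, the sample and any randomization. Then
$$
\Pr(Y<\hat Y_L\le Y+M\eta s_0)\le2e+C_1\eta+O(n^{-p}). \tag{A.9}
$$

Suppose that $n'$ units outside $\mathcal J$ are sampled and $N'$ are not. Given the data, $Y$ is normal with variance $N'^2/(n+n')+N'$. This variance is at most $2s_0^2$, and it is at least $cs_0^2$ with probability tending to one.

By the assumption on $\hat Y_L$, the conditional mean of $Y$ is within $(K+C)s_0$ of $\hat Y_L$ with probability at least $1/3$. Since $M\eta\to0$, the left side of (A.9) is at least $c'M\eta$, where $c'>0$ does not depend on $M$. Choosing $M\ge2C_1/c'$ gives $e\ge c\eta$ for large $n$.

**(b)** We take $Q$ to be a polynomial in the statistics
$$
\hat V^{-d/2}\sum_{i\in S}\pi_i^l(y_i/\pi_i)^d,\qquad3\le d\le r+1,\quad0\le l<d, \tag{A.10}
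$$
with constant term $z$. The truncation argument and Lemma 8.1 give the expansion (A.5) for every such $Q$. Start from $Q=z$, and suppose that $e_1=\cdots=e_{k-1}=0$ for all populations.

The $m$-th cumulant of $\mathrm{Ber}(\pi)$ is $\pi$ times a polynomial of degree $m-1$. Each cumulant of weight $d-2$ that occurs in $e_k$ is therefore a fixed linear combination of the means $\sum_i\pi_i^{l+1}a_i^d$, $0\le l<d$. So $e_k$ is a fixed polynomial of weight $k$ in these means.

Evaluate the same polynomial at the statistics (A.10), divide it by $\phi(z)$, and subtract it from $Q$. By (A.6), this leaves the lower terms unchanged and cancels $e_k$. After $r-1$ steps, the error is $O(L_{r+2})$.

If $n\ge N^{2/p+\epsilon}$, then $\max_i|a_i|\le CN^{1/p}n^{-1/2}\le Cn^{-\epsilon/2}$. Hence $L_{r+2}=O(n^{-r\epsilon/2})$. ∎

### 8.6 Derivation of (7) and (8)

In the setting of Section 6, the conditions hold with probability tending to one, and $L_6=O_p(n^{-2})$. The law of large numbers applied to $D$ in (5) gives (8).

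The parity argument also applies to a constant $Q$. The two-sided Wald-type error is therefore
$$
2\big(\mathcal D_2+\tfrac12\mathcal D_1^2\big)\Phi(zv^{1/2}-\xi)\Big|_{(0,1)}+O(L_6).
$$
Both $n^{1/2}\kappa_{30}$ and $n^{1/2}\kappa_{11}$ tend to $\mu_3/\mu_2^{3/2}$. Each of $nM_{40}$, $nM_{21}$ and $nM_{02}$ tends to $\mu_4/\mu_2^2$. Formula (A.8) gives the first term of (7). The second follows from
$$
\tfrac12\big(\tfrac16\partial_\xi^3+\partial_\xi\partial_v\big)^2\Phi(zv^{1/2}-\xi)\Big|_{(0,1)}=-\frac{z(z^4+2z^2-3)}{18}\,\phi(z).
$$
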